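# Universal Piecewise Linear Regression Against the Best Tree in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential piecewise linear regression on individual sequences. We introduce an algorithm that competes with the best regression tree in hindsight, where the shape of the tree, its separating hyperplanes and its leaf regressors are all chosen after the data are seen. Consider $m$-dimensional regressors and trees with $K$ splits and parameter norms at most $B$. For every fixed $\gamma>0$, the expected regret on any interval of length $n$ is at most $\epsilon n+M$ and the cost per sample is at most $M$, where $M=\exp\big(m^{1/2+\gamma}\,\mathrm{poly}(K,\ln B,1/\epsilon)\big)$. No statistical assumption or optimization oracle is used. Earlier methods with such a guarantee take time exponential in $m$ or in $B$, even for one split. The main step is a causal feature map in which all separator functions are simultaneously almost linear on the observed sequence.

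## I. Introduction

Regression trees are a standard way to extend linear adaptive filters to nonlinear data. A tree divides the regressor space by hyperplanes and uses a linear model in each region. Its accuracy therefore depends mostly on where the hyperplanes lie.

When the hyperplanes are fixed in advance, one can efficiently compete with the best pruning of the tree on every sequence [2], [3]. Vanli and Kozat [1] considered linear combinations of all prunings, and they also trained the hyperplanes by gradient descent. Their bound, however, compares the algorithm with combinations of the models that it trained itself. It gives no guarantee relative to a tree with better hyperplanes.

The obstacle to such a guarantee is computational. Weighting a grid of trees takes time exponential in the dimension $m$. The kernel method of Shalev-Shwartz, Shamir and Sridharan [4] takes time $\exp(O(B\ln(B/\epsilon)))$ for one logistic separator with parameter norm $B$. They also rule out polynomial time under a cryptographic assumption. For sharp boundaries, say $B\ge m$, both methods are exponential.

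Faster published methods address more restricted problems. For independent samples, they assume a specific distribution [5], treat disjunctions [6], or require noiseless labels. The last group includes the recent $2^{\tilde O(\sqrt m)}$ algorithms of Alman, Patel and Servedio [7] and of Patel and Vempala [8]. For sequential piecewise affine prediction, [9] uses smoothed data and an optimization oracle.

In this paper, we give an algorithm that *i)* competes with the best tree, including its hyperplanes, *ii)* does so on every interval of every bounded sequence, and *iii)* runs in time $\exp(m^{1/2+o(1)})$ whenever $K$, $\ln B$ and $1/\epsilon$ are $m^{o(1)}$. To our knowledge, no $2^{o(m)}$ algorithm with an individual sequence guarantee was known even for $K=1$ and $B=m$.

The idea is as follows. After whitening, a separator is well approximated by a polynomial of degree about $\sqrt m$, except on a thin slab around its hyperplane. If the data satisfy a Poincaré inequality, then few hyperplanes have crowded slabs, and we can list low dimensional subspaces correlated with all of them. Each entry of the list leads to a simpler problem. An arbitrary sequence need not satisfy this inequality, and its future need not resemble its past. We therefore divide it online into subsequences that have both properties.

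Several tools come from earlier work. Reweighting at a cost of about $\sqrt m$ follows Lovett [10] and Barak, Kothari and Steurer [11]. Searching over many time scales comes from swap regret and calibration [12]–[14]. We use the online subspace algorithm of Karnin and Liberty [15] and the peeling of sparse cuts [16]. Appell tensors are a known link between Poincaré inequalities and cumulants, e.g., [17]. Deducing normality from high order cumulants alone is due to Marcinkiewicz and Janson [18].

Section II describes the problem. Section III states the main results and constructs the regressor. Section IV proves an anti-concentration theorem, which Section V uses to construct the features. We close with concluding remarks.

## II. Problem Description

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. The identity matrix is $\mathbf I$, and $[y]$ denotes $y$ clipped to $[-1,1]$.

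At time $t$ we observe $x_t\in\mathbb R^m$ with $\|x_t\|\le1$, output $\hat d_t$, and then observe $d_t\in[-1,1]$. Offsets are absorbed into a constant coordinate of $x_t$.

Call a Lipschitz function $\psi:\mathbb R\to[-1,1]$ *admissible* if $|\psi'(y)|\le\min(1,1/|y|)$ almost everywhere. Fix an admissible separator function $\sigma$ with values in $[0,1]$, such as the logistic function $1/(1+e^y)$ used in [1].

In a tree, each inner node $\nu$ gives the weights $\sigma(\theta_\nu^\top x)$ and $1-\sigma(\theta_\nu^\top x)$ to its two edges. Let $\pi_p(x)$ be the product of the weights on the path to leaf $p$. The output of the tree is
$$f(x)=\sum_{\text{leaves }p}\pi_p(x)\,[v_p^\top x].$$
For $K\ge1$ and $B\ge3$, let $\mathcal T(K,B)$ contain all such trees with at most $K$ inner nodes and $\|\theta_\nu\|,\|v_p\|\le B$.

We count operations on real numbers. Evaluating $\sigma$ or an elementary function, or drawing a Gaussian variable, has unit cost. An eigendecomposition has polynomial cost.

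## III. Competing with the Best Tree

**Theorem 1:** *For every $\gamma>0$ there is a constant $C$ with the following property. Let $0<\epsilon<1/2$ and*
$$M=\exp\big(Cm^{1/2+\gamma}(K\ln B/\epsilon)^C\big).$$
*Algorithm 1 uses at most $M$ operations per sample. For arbitrary sequences $\{x_t\}$ and $\{d_t\}$ as above, and every time interval $\mathcal I$,*
$$\mathbb E\sum_{t\in\mathcal I}(d_t-\hat d_t)^2-\min_{f\in\mathcal T(K,B)}\sum_{t\in\mathcal I}(d_t-f(x_t))^2\le\epsilon|\mathcal I|+M .$$

Randomness is used only for numerical integration. Since the bound holds on every interval, the algorithm also tracks a tree that changes over time, at a cost of $M$ per change. The mild dependence on $B$ lets us treat hard separators.

**Corollary 1:** *The same bound holds against each tree with hard separators $\mathbf 1\{\theta_\nu^\top x>0\}$, $\|\theta_\nu\|=1$, after adding four times the number of $t\in\mathcal I$ for which $0<|\theta_\nu^\top x_t|<1/B$ for some $\nu$.*

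To see this, take $\sigma(y)=\max(0,[y])$ and the parameters $B\theta_\nu$. If the data and the hyperplanes have $b$-bit fixed point entries, the added term vanishes with $\ln B=O(b+\ln m)$.

Theorem 1 rests on the following result, which does not involve the desired signal.

**Theorem 2:** *For every $\gamma>0$ there is a constant $C$ with the following property. Given $m,B,\epsilon$, there is an integer $D\le\exp(Cm^{1/2+\gamma}(\ln B/\epsilon)^C)$ such that, for any admissible $\psi$ and any multiple $N$ of $D$, Algorithm 2 maps $x_1,\dots,x_t$ to $\phi_t\in\mathbb R^D$ for $t\le N$, with $\|\phi_t\|\le D$, using $N^{O(1)}$ operations. With probability at least $1-e^{-N}$, for every $\|\theta\|\le B$ there is a vector $c_\theta$ with $\|c_\theta\|\le D$ and*
$$\sum_{t=1}^N\big|\psi(\theta^\top x_t)-c_\theta^\top\phi_t\big|\le\epsilon N .$$
*Moreover, $c_\theta^\top\phi_t$ lies in $[-1,1]$, and in $[0,1]$ if $\psi\ge0$.*

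### A. Proof of Theorem 1 and Construction of Algorithm 1

Apply Theorem 2 to $\sigma$ and to $[\cdot]$ with accuracy $\epsilon'=\epsilon/(16(3K+1))$, obtaining features $\phi_t$ and $\phi'_t$. Put
$$\Phi_t=(1,\phi_t,\phi'_t)^{\otimes(K+1)},\qquad \Omega=(K+1)(2D)^{K+1}.$$
Let $N$ be the least multiple of $D$ with $N\ge(16\Omega^2/\epsilon)^2$. The loss $\ell_t(y)=(d_t-[y])^2+4|y-[y]|$ is convex and 4-Lipschitz.

> **Algorithm 1.** Every $N$ samples, restart both feature maps and set $w=0$. At each time $t$, output $\hat d_t=[w^\top\Phi_t]$ and then update $w\leftarrow w-\ell_t'(w^\top\Phi_t)\,\Phi_t/(4\sqrt N)$.

Fix a tree $f$ and a segment of $N$ samples. Replace every separator and leaf output by its approximation from Theorem 2. The result equals $w_f^\top\Phi_t$ for some $\|w_f\|\le\Omega$.

Changing one separator value by $e$ changes the output by at most $2|e|$. Changing one leaf value by $e$ changes it by at most $|e|$. Hence $\sum_t|f(x_t)-w_f^\top\Phi_t|\le(3K+1)\epsilon'N$, which costs at most $\epsilon N/4$ in loss.

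Since $\|\Phi_t\|\le\Omega$, online gradient descent [20] has regret at most $4\Omega^2\sqrt N\le\epsilon N/4$ against $w_f$. Failure of a feature map adds at most $8Ne^{-N}\le\epsilon N/2$ in expectation. Finally, an interval consists of complete segments and at most two partial ones, which together cost at most $8N$. $\square$

## IV. Anti-Concentration via Poincaré Inequalities

From now on, $\gamma\in(0,1/2)$ is fixed, $m$ is large, and $J$ is the largest even integer not exceeding $m^{\gamma/100}$. Constants may depend on $\gamma$.

A *pseudo-expectation* is a linear functional $\mathbb E$ on polynomials up to a given degree, here at least $2J$, with $\mathbb E1=1$ and $\mathbb Ep^2\ge0$. Ordinary expectations are examples. Pseudo-expectations and their products satisfy the Cauchy–Schwarz inequality.

A vector is *$\eta$-regular* under $\mathbb E$ if every polynomial $p$ of degree at most $J$ in that vector satisfies
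$$\mathbb E(p-\mathbb Ep)^2\le\sum_{i\ge1}\eta^i\,\mathbb E\|\nabla^ip\|^2. \tag{1}$$
Its image under an affine map with operator norm $\lambda$ is then $\lambda^2\eta$-regular.

**Theorem 3:** *There is $c=c(\gamma)\in(0,\gamma)$ with the following property. Let $x,w\in\mathbb R^m$ be centered and $m^{-\gamma}$-regular, with covariance matrices of Frobenius norm at most one. Let $X$ be a real random variable whose first $J$ moments are those of $x^\top(w-\tilde w)$ under the product functional, where $\tilde w$ is a copy of $w$. Then, for $\tau\ge m^{-c}$,*
$$\Pr(|X|\le\tau)=O\big(\tau/\sqrt{\mathbb EX^2}+1/m\big).$$

### A. Proof of Theorem 3

*Step 1: operator norms of the cumulants.* Steps 1 and 2 apply to both $x$ and $w$. Define the cumulant tensors $\kappa_j$ and the Appell tensors $\mathcal A_j$ by the formal series
$$\Gamma(g)=\ln\mathbb Ee^{g^\top x}=\sum_j\frac{\langle\kappa_j,g^{\otimes j}\rangle}{j!},\qquad e^{g^\top x-\Gamma(g)}=\sum_j\frac{\langle\mathcal A_j(x),g^{\otimes j}\rangle}{j!}.$$
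For $j\ge1$ and a symmetric tensor $Y$, the polynomial $\langle Y,\mathcal A_j\rangle$ has mean zero. Its $i$th derivative is $j!/(j-i)!$ times the contraction of $Y$ with $\mathcal A_{j-i}$.

Let $a_j=\sup_{\|Y\|=1}\mathbb E\langle Y,\mathcal A_j\rangle^2$. Then (1) gives $a_j\le\sum_{i=1}^j(J^2m^{-\gamma})^ia_{j-i}$. By induction, $a_j\le\lambda^{2j}$ with $\lambda^2=2J^2m^{-\gamma}$. Thus $\mathbb E[\mathcal A_i\otimes\mathcal A_k]$, viewed as a matrix, has operator norm at most $\lambda^{i+k}$.

Next, we have
$$\Gamma(g+h)-\Gamma(g)-\Gamma(h)=\ln\Big(1+\sum_{i,k\ge1}\frac{\langle\mathbb E[\mathcal A_i\otimes\mathcal A_k],g^{\otimes i}\otimes h^{\otimes k}\rangle}{i!\,k!}\Big).$$
The operator norms of the coefficient tensors are submultiplicative under products of such terms. The right side is therefore majorized by $-\ln(1-(e^{\lambda s}-1)(e^{\lambda t}-1))$, which is less than one at $s=t=1/(2\lambda)$.

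Consequently, for $2\le j\le J$ and every division of the indices into two nonempty groups,
$$2\|\kappa_j\|_{\rm op}\le2(2\lambda J)^j\le m^{-\gamma j/4}. \tag{2}$$

*Step 2: Frobenius norms.* Put $J_0=\lceil4/\gamma\rceil$. Taking a single index in one group gives
$$2\|\kappa_j\|\le\sqrt m\,m^{-\gamma j/4}\le m^{-\gamma j/8}\qquad(J_0<j\le J). \tag{3}$$
For the low orders, let $M_j=\mathbb Ex^{\otimes j}$ and $\vartheta=\max(1,\max_{2\le j\le J_0}\|M_j\|^{2/j})$. The moment–cumulant formulas and (3) give $\|M_k\|=O(\vartheta^{k/2})$ for $k\le2J_0$. If $\vartheta>1$ is attained at $j$, then Cauchy–Schwarz gives
$$\vartheta^j=\mathbb E(x^\top\tilde x)^j\le\|M_2\|\,\|M_{2j-2}\|=O(\vartheta^{j-1}).$$
Hence $\vartheta=O(1)$, and $\|\kappa_j\|=O(1)$ for $j\le J_0$.

*Step 3: the cumulants $\chi_k$ of $X$.* The cumulant tensors of $w-\tilde w$ are $1+(-1)^j$ times those of $w$. Expanding moments into cumulants writes $\mathbb EX^k$ as a sum over pairs of partitions of $\{1,\dots,k\}$ without singletons. Each term contracts cumulant tensors along a bipartite multigraph with $k$ edges. It factors over connected components, so $\chi_k$ is the sum of the connected terms. There are at most $k^{2k}$ of them.

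Order the vertices of such a graph. View each tensor as a linear map from its edges to earlier vertices to its edges to later vertices. The contraction is at most the product of the norms of these maps, and each norm is $O(1)$. By (2) and (3), a vertex of degree $j$ contributes at most $m^{-\gamma j/8}$ if $j>J_0$ or if it has both an earlier and a later neighbor. Call such a vertex *small*.

Let $k>J_0$. By connectivity, every edge has an endpoint that has degree above $J_0$ or has two distinct neighbors. In a random order, such an endpoint is small with probability at least $1/3$. Hence, in some order, the small vertices have total degree at least $k/3$. It follows that
$$|\chi_k|\le\big(O(k^2)\,m^{-\gamma/24}\big)^k\le J^{-k}\qquad(J_0<k\le J),$$
while $\chi_k=O(1)$ for $k\le J_0$.

*Step 4: the remaining cumulants.* Let $\Gamma_X(t)=\sum_{k=2}^J\chi_kt^k/k!$ and $\varrho=J^{1/(2J_0)}$. On the complex disc $|t|\le\varrho$ we have $|\Gamma_X|=O(\sqrt J)$. By Cauchy's estimate, the $k$th Taylor coefficient of $e^{\Gamma_X}$ has modulus at most $e^{O(\sqrt J)}\varrho^{-k}$. For $k\le J$, this coefficient is $\mathbb EX^k/k!$.

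Put $e_J(z)=\sum_{k<J}z^k/k!$. For $|t|\le\varrho/20$ we obtain
$$|\mathbb Ee_J(tX)-e^{\Gamma_X(t)}|\le e^{-J},\qquad 4^{J+1}\,\mathbb E|tX|^J/J!\le e^{-J}. \tag{4}$$
Every complex $z$ satisfies
$$|e_J(z)|\le e_J(\operatorname{Re}z)+4^{J+1}|z|^J/J!.$$
For $|z|\le J/2$, this follows from $|e^z-e_J(z)|\le2|z|^J/J!$. For larger $z$, it follows from $e_J(|z|)\le(2|z|/J)^Je^{J/2}$.

Taking expectations gives $|e^{\Gamma_X(t)}|\le e^{\Gamma_X(\operatorname{Re}t)}+3e^{-J}$. Let $\Gamma_0$ be the part of $\Gamma_X$ of degree at most $J_0$. The remainder is $o(1)$ on the disc, so
$$\operatorname{Re}\Gamma_0(t)\le\Gamma_0(\operatorname{Re}t)+1\qquad(|t|\le\varrho/20). \tag{5}$$

Suppose that $|\chi_j|>\varrho^{-1/2}$ for some $3\le j\le J_0$. For $r\in[\varrho^{2/3},\varrho/20]$, the largest of the terms $|\chi_k|r^k/k!$ of $\Gamma_0$ then has $k\ge3$ and tends to infinity with $m$. Two terms are within a given constant factor of each other only on an interval of bounded length in $\ln r$. Hence, for some such $r$, one term exceeds all others by any prescribed constant factor.

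Choose $t=re^{2\pi i/k}$ if its coefficient is positive, and $t=re^{\pi i/k}$ otherwise. Then $\chi_kt^k>0$ and $|\operatorname{Re}t|\le r\cos(\pi/k)$, which contradicts (5).

Thus $|\chi_j|\le\varrho^{-1/2}$ for $3\le j\le J_0$. Take $c=\gamma/(1000J_0^2)$. For real $|t|\le m^c$, (4) now gives
$$|\mathbb Ee^{itX}|\le e^{1-\chi_2t^2/2}+2e^{-J}.$$
Esseen's inequality, $\Pr(|X|\le\tau)\le O(\tau)\int_{|t|\le1/\tau}|\mathbb Ee^{itX}|\,dt$, completes the proof. $\square$

## V. Sequential Linearization of the Separator Functions

In this section, we prove Theorem 2. After rescaling $\epsilon$ and $\gamma$, it suffices to obtain error $20\epsilon N$ with exponent $1/2+O(\gamma)$.

Let $c_1=c_1(\gamma)$ be a small constant. If $\ln B/\epsilon>m^{c_1}$, or if $m$ is bounded, we use the features $\psi(\theta^\top x_t)$ for $\theta$ in a grid that forms an $\epsilon$-net. There are $\exp(O(m\ln(mB/\epsilon)))$ of them, which is within the claimed bound.

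Otherwise, with a small constant $c_2$, set
$$L=\lceil\log_2m\rceil,\quad\sigma_0^2=\frac1{500L},\quad\tau=c_2\epsilon^2\sigma_0,\quad\alpha=\frac{\epsilon\tau^2}L,\quad\delta_1=\frac\alpha{8L^2},$$
$$R=\Big\lceil\frac2{\delta_1}\ln\frac{LB}\epsilon\Big\rceil,\quad H=\Big\lceil\frac{6R}\epsilon\Big\rceil,\quad\delta=\frac1H,\quad P=\frac L\delta\Big(1+\frac{6R}\delta\Big),\quad\beta=\frac{\delta\sigma_0^2}{2L^2P}.$$
These numbers and their reciprocals are at most $(L\ln B/\epsilon)^{O(1)}$. We choose $c_1$ so that each fixed product of them used below is at most $m^c$. Finally, let $T=\lceil5Pm^{1/2+2\gamma}\rceil$.

### A. Instances

The algorithm is recursive. An *instance* of round $r\le R$ has a known length $N_0$ and nested subspaces
$$0=E_0\subseteq E_1\subseteq\dots\subseteq E_L=\mathbb R^m,\qquad\dim E_\ell\le(1+6r/\delta)2^\ell.$$
It sequentially receives at most $N_0$ pairs $(a_t,z_t)\in\mathbb R\times\mathbb R^m$ satisfying
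$$\sum_tz_tz_t^\top\preceq N_0\mathbf I. \tag{6}$$
Its task is to approximate $\psi(y_t)$, where $y_t=a_t+u^\top z_t$ and $u$ is unknown. We measure the difficulty of this task by
$$V=\sum_{\ell=0}^{L-1}\operatorname{dist}(u,E_\ell)^2,\qquad\|u\|^2\le V\le L\|u\|^2.$$
The initial instance has $N_0=N$, $a_t=0$, $z_t=x_t$, $u=\theta$, and $E_\ell=0$ for $\ell<L$.

A subscript $\ell\in\{1,\dots,L\}$ on a vector denotes its component in the *layer* $E_\ell\cap E_{\ell-1}^\perp$. If $\|z_{t,\ell}\|^2>P2^\ell$ for some $\ell$, the instance replaces $z_t$ by zero. By (6), this affects at most $\delta N_0$ samples. Afterwards,
$$\|z_t\|^2\le4Pm,\qquad\|\xi_t\|^2\le T,\quad\text{where }\ \xi_t=m^\gamma\sum_\ell2^{-\ell/4}z_{t,\ell}.$$

### B. Segmentation of the Sequence

Let $p_t$ be the density of $\mathcal N(\xi_t,\mathbf I)$. For $g:\mathbb R^m\to[0,1]$, put $g_t=\int gp_t$.

**Lemma 1:** *Given a set $I$ of times, one can compute one of the following:*

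- *(a) a subset $A$ with $|A|\ge(1-\beta)|I|$ such that $\xi_t$ is $O(1)$-regular for $t$ uniform on $A$;*
- *(b) a function $g$ with $\bar g=\operatorname{avg}_Ig_t\in[\beta,3/4]$ and $\operatorname{avg}_Ig_t(1-g_t)\le\bar g/40$.*

*Proof:* The matrix $W_{tt'}=\int p_tp_{t'}/\sum_{i\in I}p_i$ is symmetric and stochastic. Start with $A=I$. Suppose that the Laplacian of the graph induced on $A$ has second eigenvalue below $1/20000$. Then Cheeger's inequality provides a nonempty set $Y\subset A$ with $|Y|\le|A|/2$ and $W(Y,A\setminus Y)\le|Y|/100$. Remove $Y$ and repeat.

Stop if the removed fraction reaches $\beta$, and take $g=\sum_{t\notin A}p_t/\sum_{t\in I}p_t$. Then $\bar g$ is the removed fraction, which is at most $\beta+1/2$. Also,
$$\sum_tg_t(1-g_t)\le2W(I\setminus A,A)\le\bar g|I|/50.$$
This is case (b).

Otherwise, the process ends with a spectral gap on $A$. For a polynomial $p$, Hermite expansion gives a polynomial $\hat p$ with
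$$\int\big(\hat p-p(\xi_t)\big)^2p_t=\sum_{i\ge1}\|\nabla^ip(\xi_t)\|^2/i!\qquad\text{for all }t.$$
Subtracting and adding $\hat p$ inside the integral that defines $W$ gives
$$\sum_{t,t'\in A}W_{tt'}\big(p(\xi_t)-p(\xi_{t'})\big)^2\le4\sum_{t\in A}\int\big(\hat p-p(\xi_t)\big)^2p_t.$$
Together with the spectral gap, this proves (a). $\square$

The numbers $W_{tt'}$ and $g_t$ are Gaussian expectations of functions with values in $[0,1]$. With $N^{O(1)}$ samples, we estimate all of them within $N^{-3}$, with probability at least $1-e^{-N}$. The constants in Lemmas 1 and 2 leave room for this error, so we suppress it.

We now divide the times of an instance into nested *cells*. Put
$$Q=4H^2,\qquad\omega=(\beta/100)^2,\qquad\Delta=\lceil3T/(\omega\delta)\rceil.$$
A cell of depth $j\le\Delta$ has capacity $N_0/Q^j$, and the cell of depth zero is the whole instance. A cell of depth $j<\Delta$ is processed as follows.

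1. Cut it into $H$ consecutive *blocks* of length $N_0/(HQ^j)$. Write $I^-$ for the block preceding $I$ in the same cell.
2. When a block $I$ starts, apply Lemma 1 to $I^-$. In case (b), give each $t\in I$ the label $b_t=\mathbf 1\{g_t\ge1/2\}$. In case (a), and in the first block, set $b_t=0$.
3. Cut each label class of $I$ into consecutive cells of depth $j+1$.

This procedure is causal and does not depend on $u$. For the analysis, fix $u\ne0$ and the power of two $s$ with $s/2<\|u\|\le s$. For a set $I$ of times, define
$$\Sigma_I=\operatorname{avg}_Iz_tz_t^\top,\qquad f_I=\operatorname{avg}_I\mathbf 1\{|y_t|\le\tau s\}.$$

**Lemma 2:** *In an instance that receives $N_0$ samples, there is a depth at which all but $5\delta N_0$ samples lie in good blocks. A block $I$ is good if it is complete, has a predecessor, and satisfies the following with $S=\Sigma_{I^-}+\delta\mathbf I$:*

- *(i) Lemma 1 returns (a) on $I^-$;*
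- *(ii) $f_I\le f_{I^-}+\epsilon$;*
- *(iii) $\Sigma_I\preceq(1+3\delta)S$ on a subspace of codimension at most $2\sqrt m$;*
- *(iv) $\sum_\ell u_\ell^\top Su_\ell\le2s^2/\delta$.*

*Proof:* Each cell has at most $2H$ incomplete children. By induction, there are at most $2Q^j$ cells of depth $j$. Hence the incomplete cells of any one depth contain at most $4HN_0/Q=\delta N_0$ samples.

For a set $\mathcal C$ of times, let $\mu_{\mathcal C}=\operatorname{avg}_{\mathcal C}p_t\otimes p_t$ and $S_{\mathcal C}=\Sigma_{\mathcal C}+\delta\mathbf I$. With $\mathsf h$ denoting differential entropy, define
$$\Psi(\mathcal C)=\mathsf h(\mu_{\mathcal C})+m^{-1/2}\ln\det S_{\mathcal C}-f_{\mathcal C}^2.$$
Each of the three terms ranges over an interval of length at most $T$.

When $\mathcal C$ is replaced by its children, $\sum|\mathcal C|\Psi(\mathcal C)$ decreases by $\sum_{\mathcal C'}|\mathcal C'|\,d(\mathcal C',\mathcal C)$, where
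$$d(\mathcal C',\mathcal C)=\mathrm{KL}(\mu_{\mathcal C'}\|\mu_{\mathcal C})+m^{-1/2}\sum_i(\lambda_i-1-\ln\lambda_i)+(f_{\mathcal C'}-f_{\mathcal C})^2$$
and $\lambda_i$ are the eigenvalues of $S_{\mathcal C}^{-1}S_{\mathcal C'}$. Thus, at some depth, the total decrease is at most $\omega\delta N_0$. Fix this depth.

Define the *gap* of a block $I\subset\mathcal C$ as the size weighted average of $d(\mathcal C',\mathcal C)$ over the children $\mathcal C'\subset I$. By convexity, $d(I,\mathcal C)$ is at most the gap.

We discard incomplete cells, first blocks, blocks with gap above $\omega$, their successors, and blocks violating (iv). Each group has at most $\delta N_0$ samples. For the last group, this follows from (6) and Markov's inequality. Consider a remaining block $I$.

Property (ii) holds because $2\sqrt\omega\le\epsilon$.

An eigenvalue outside $[1-\delta,1+\delta]$ has $\lambda-1-\ln\lambda\ge\delta^2/4$. Hence each of $S_{\mathcal C}^{-1}S_I$ and $S_{\mathcal C}^{-1}S_{I^-}$ has at most $\sqrt m$ such eigenvalues. This gives (iii).

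For (i), suppose that Lemma 1 returned (b) on $I^-$. The averages of $g_t$ and of $g_t(1-g_t)$ are integrals of $[0,1]$-valued functions against $\mu$. By Pinsker's inequality, each changes by at most $2\sqrt\omega$ from $I^-$ to $I$. Write $g_I=\operatorname{avg}_Ig_t$. Since $|b_t-g_t|\le2g_t(1-g_t)$, we get
$$\operatorname{Cov}_I(g_t,b_t)\ge g_I(1-g_I)-3\operatorname{avg}_Ig_t(1-g_t)\ge\tfrac7{40}\beta-8\sqrt\omega.$$
On the other hand, $b_t$ is constant on each child, so Pinsker's inequality bounds this covariance by $\sqrt\omega$. This contradicts $\sqrt\omega=\beta/100$. $\square$

### C. Listing the Exceptional Directions

A pseudo-expectation *on the ball* $\|\xi\|^2\le T$ additionally satisfies $\tilde{\mathbb E}[(T-\|\xi\|^2)p^2]\ge0$. We use pseudo-expectations of degree $1000T$.

**Lemma 3:** *Given such an $\tilde{\mathbb E}$, one can compute in time $m^{O(T)}$ a polynomial $q$ of degree at most $100T$ and coefficient norm at most one, such that $Z(q)=\tilde{\mathbb E}q^4\ge1$ and $\xi$ is 2-regular under $\mathbb E_q[\cdot]=\tilde{\mathbb E}[q^4\,\cdot\,]/Z(q)$.*

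*Proof:* In this proof, polynomials carry the inner product in which the monomials are orthogonal and $\|\xi^\nu\|^2=\nu!$. Multiplication by $p$ is adjoint to $p(\partial)$, and the Newman–Shapiro identity [19] states that
$$\|pq\|^2=\sum_\nu\|(\partial^\nu p)(\partial)\,q\|^2/\nu!. \tag{7}$$

By Cauchy–Schwarz, $\|h\|^2\sum_j\|\xi\|^{2j}/j!-h^2$ is a sum of squares, where $j$ runs over the degrees present in $h$. Hence $\tilde{\mathbb E}h^4\le e^{2T}\|h\|^4$. If $h$ contains only degrees above $100T$, the bound improves to $e^{-200T}\|h\|^4$.

Put $\iota=e^{-10T}$. Starting from $q=1$, increase $Z$ on the unit sphere of polynomials of degree at most $100T$, until every unit $h\perp q$ in this space satisfies
$$|\tilde{\mathbb E}q^3h|\le\iota Z(q),\qquad\tilde{\mathbb E}q^2h^2\le Z(q)/2.$$
A violating $h$ can be found by linear algebra. Along the great circle through $q$ and $h$, the first two derivatives of $Z$ at $q$ are $4\tilde{\mathbb E}q^3h$ and $12\tilde{\mathbb E}q^2h^2-4Z(q)$. The first three derivatives are $O(e^{2T})$ on the whole circle. Each violation therefore yields a gain of $e^{-O(T)}$. Since $Z\le e^{2T}$, the search ends after $e^{O(T)}$ steps.

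Now decompose any $h$ of degree at most $200T$ into a multiple of $q$, an orthogonal part of low degree, and a part of high degree. This gives
$$\Big|\frac{\tilde{\mathbb E}q^3h}{Z(q)}-\langle q,h\rangle\Big|\le2\iota\|h\|,\qquad\frac{\tilde{\mathbb E}q^2h^2}{Z(q)}\le\big(\tfrac12+3\iota\big)\|h\|^2+\tfrac12\langle q,h\rangle^2. \tag{8}$$

For homogeneous $r,h$ of degrees $i,j$, we have $\|rh\|^2\le\binom{i+j}i\|r\|^2\|h\|^2$. Thus $\|rh\|\le e^T\|r\|\|h\|$ whenever $\deg r\le J$ and $\deg h\le100T$. Using $\langle r(\partial)q,h\rangle=\langle q,rh\rangle$, (8), and Cauchy–Schwarz for $(q^2r)(qh)$, we obtain
$$\|r(\partial)q\|\le(1+3\iota)(\mathbb E_qr^2)^{1/2}+2\iota e^T\|r\|. \tag{9}$$

Let $\deg p\le J$ and $\mathcal D=\sum_\nu\mathbb E_q(\partial^\nu p)^2/\nu!$. Expanding each $\partial^\nu p(0)$ around $\xi$ and applying Cauchy–Schwarz gives $\|p\|^2\le2^Je^T\mathcal D$. Also, $\sum_\nu\|\partial^\nu p\|^2/\nu!\le2^J\|p\|^2$. Hence (7) and (9) give $\|pq\|\le1.1\sqrt{\mathcal D}$.

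If $\mathbb E_qp=0$, then (8) with $h=pq$ yields $\mathbb E_qp^2\le\frac23\mathcal D$. Moving the term $\nu=0$ to the left proves (1) with $\eta=2$. $\square$

Now let $I^-$ be a block for which Lemma 1 returned a set $A$. Let $S_\ell$ be the compression of $S=\Sigma_{I^-}+\delta\mathbf I$ to layer $\ell$, and put
$$\zeta_t=\sum_\ell S_\ell^{-1/2}z_{t,\ell}.$$
Then $\|\zeta_{t,\ell}\|^2\le P2^\ell/\delta$. On $I^-$, each $\zeta_{t,\ell}$ has second moment matrix at most $\mathbf I$, so $\zeta_t$ has second moment matrix at most $L\mathbf I$.

**Lemma 4:** *Given $I^-$ and $s$, one can compute a list of $m^{O(T)}$ orthogonal projections $\Pi=\sum_\ell\Pi_\ell$, where $\Pi_\ell$ acts on layer $\ell$ and has rank at most $3\cdot2^\ell/\delta$, with the following property. For each $\|v\|^2\le2/\delta$, there is a listed $\Pi$ such that $v'=v-\Pi v$ satisfies*
$$\operatorname{avg}_{I^-}(v'^\top\zeta_t)^2\le2\sigma_0^2\quad\text{or}\quad\operatorname{avg}_{I^-}\mathbf 1\{|a_t/s+v'^\top\zeta_t|\le2\tau\}\le5\epsilon. \tag{10}$$

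*Proof:* Let $\tilde{\mathbb E}$ be any pseudo-expectation on the ball $\|v\|^2\le2/\delta$. We first construct a projection $\Pi$ and a polynomial $h$ such that $\tilde{\mathbb E}h\ge1/m$, and such that $h(v)>0$ implies (10) for $v$ in the ball.

Apply Lemma 3 to $\xi=m^\gamma\sum_\ell2^{\ell/4}v_\ell$. Let the range of $\Pi_\ell$ be spanned by $\mathbb E_qv_\ell$, by $\operatorname{avg}_A\zeta_{t,\ell}$, and by the eigenvectors of $\mathbb E_qv_\ell v_\ell^\top$ with eigenvalue above $2^{-\ell}$. Its rank is at most $2+2^{\ell+1}/\delta$. Moreover,
$$\mathbb E_qv'=0,\qquad\mathbb E_qv'_\ell v_\ell'^\top\preceq2^{-\ell}\mathbf I.$$

If $\mathbb E_q\operatorname{avg}_{I^-}(v'^\top\zeta_t)^2\le\sigma_0^2$, take $h=q^4\big(2\sigma_0^2-\operatorname{avg}_{I^-}(v'^\top\zeta_t)^2\big)$.

Suppose otherwise. Each $t$ satisfies $\mathbb E_q(v'^\top\zeta_t)^2\le L^2P/\delta$. By the choice of $\beta$, the average of this quantity over $A$ is at least $\sigma_0^2/2$. For $t$ uniform on $A$, put
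$$x=P^{-1/2}\sum_\ell2^{-\ell/4}\big(\zeta_{t,\ell}-\operatorname{avg}_A\zeta_{t,\ell}\big),\qquad w=P^{-1/2}\sum_\ell2^{\ell/4}v'_\ell.$$
These vectors are centered, and $x^\top w=v'^\top\zeta_t/P$. Each is the image of an $O(1)$-regular vector under an affine map of norm at most $m^{-\gamma}$. Hence both are $m^{-\gamma}$-regular.

The Frobenius norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. The two covariance norms are therefore at most $2L\sqrt{1+6R/\delta}/P$ and $L\sqrt{2/\delta}/P$. Both are at most one.

Let $\rho=3\sqrt{Pm}/\delta$. The functional $p\mapsto\mathbb E_qp(v'^\top\zeta_t)$ is nonnegative on polynomials of degree at most $T$ that are nonnegative on $[-\rho,\rho]$. Indeed, each such polynomial has the form $s_0(y)+(\rho^2-y^2)s_1(y)$ with sums of squares $s_0,s_1$. Hence there is a real random variable $X_t\in[-\rho,\rho]$ with the same first $T$ moments.

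Apply Theorem 3 to $(X_t-\tilde X_t)/P$, where $\tilde X_t$ is an independent copy given $t$. We get
$$\Big(\operatorname{avg}_A\Pr(|a_t/s+X_t|\le3\tau)\Big)^2\le\operatorname{avg}_A\Pr(|X_t-\tilde X_t|\le6\tau)=O\Big(\frac\tau{\sigma_0}+\frac1m\Big).$$
For small $c_2$, this is at most $\epsilon^2$.

Let $\Lambda$ be the trapezoid that equals one on $[-2\tau,2\tau]$ and vanishes outside $[-3\tau,3\tau]$. Chebyshev interpolation gives polynomials $G_t$ of degree $T$ within $\epsilon$ of $\Lambda(a_t/s+\cdot)$ on $[-\rho,\rho]$. Then $G=\operatorname{avg}_{I^-}G_t(v'^\top\zeta_t)$ satisfies $\mathbb E_qG\le2\epsilon+\beta\le3\epsilon$. We take $h=q^4(4\epsilon-G)$.

To build the list, identify pseudo-expectations with their moment vectors and polynomials with their coefficient vectors. The pseudo-expectations form a convex set of diameter $m^{O(T)}$, which contains evaluation at each point of the ball. Also, $\|h\|\le m^{O(T)}$. Repeatedly record $\Pi$, subtract $h/(m\|h\|^2)$ from $\tilde{\mathbb E}$, and project back onto this set.

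If $h(v)\le0$, such a step reduces the squared distance to evaluation at $v$ by at least $1/(m\|h\|)^2$. After $m^{O(T)}$ steps, every $v$ has therefore satisfied $h(v)>0$ at least once. Each projection is a semidefinite program of size $m^{O(T)}$, and a feasible solution of accuracy $m^{-O(T)}$ suffices. $\square$

### D. Transferring the Whitening to the Next Block

For $t\in I$, put $\tilde z_t=S^{-1/2}z_t$, so that $\|\tilde z_t\|^2\le m^2$. All block lengths will be at least $m^3$. The next lemma analyzes the algorithm of [15] in our setting.

**Lemma 5:** *One can sequentially choose orthonormal vectors $e_1,e_2,\dots$ with the following property. Let $z'_t$ be the projection of $\tilde z_t$ onto the complement of the vectors chosen before time $t$. Then $\sum_tz'_tz_t'^\top\preceq(1+5\delta)|I|\,\mathbf I$. If $I$ is good, at most $k_0=8\sqrt m\ln m/\delta$ vectors are chosen.*

*Proof:* Let $C_t=|I|^{-1}\sum_{i\le t}\tilde z_i\tilde z_i^\top$, where $|I|$ is the nominal block length. While the compression of $C_t$ to the current complement has an eigenvalue at least $1+4\delta$, choose a corresponding unit eigenvector. This eigenvalue is at most $1+5\delta$, since one sample adds at most $1/m$.

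A vector chosen at time $t$ is $C_t$-orthogonal to the remaining complement, and later residuals have no component along it. It is therefore an eigenvector of the final residual matrix $|I|^{-1}\sum z'_tz_t'^\top$, with the same eigenvalue. On the final complement, that matrix is below $(1+4\delta)\mathbf I$. This proves the first claim.

Let $C$ be the final value of $C_t$. Since $C\succeq C_t$, each $e_i$ has squared $C$-distance at least $1+4\delta$ from the span of the later vectors. If $k$ vectors are chosen, their Gram determinant under $C$ is thus at least $(1+4\delta)^k$. By (iii), it is at most $(m^2)^{2\sqrt m}(1+3\delta)^k$. Hence $k\le k_0$. $\square$

Fix a listed $\Pi$. Put $F_\ell=S_\ell^{-1/2}\operatorname{range}\Pi_\ell$, with $F_{L+1}=0$, and define the nested subspaces
$$E'_\ell=E_\ell+F_{\ell+1}.$$
Let $u^\circ$ be the projection of $u$ onto $E'_0$ in the inner product defined by $S$, and let $u'=S^{1/2}(u-u^\circ)$. Then
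$$y_t=\Big(a_t+u^{\circ\top}z_t+\sum_{e_i\text{ chosen before }t}(e_i^\top u')(e_i^\top\tilde z_t)\Big)+u'^\top z'_t. \tag{11}$$
The expression in parentheses involves at most $6/\delta+k_0$ unknown numbers. These are the coordinates of $u^\circ$ in an orthonormal basis of $E'_0$ and the numbers $e_i^\top u'$. Rounding them to a grid of spacing $\epsilon/(2Rm^2)$ changes $y_t$ by at most $\epsilon/R$.

For each grid point, we create a *child instance* on $I$. Its offset is the rounded expression in parentheses, and
$$z_t^{\rm new}=z'_t/\sqrt{1+5\delta},\qquad u^{\rm new}=\sqrt{1+5\delta}\,u',\qquad E_\ell^{\rm new}=S^{1/2}E'_\ell\quad(\ell\ge1).$$
If Lemma 5 would choose more than $k_0$ vectors, the child receives zeros from then on. The child satisfies (6) and the dimension bounds of the next round. Its potential is
$$V^{\rm new}=(1+5\delta)V',\qquad V'=\sum_{\ell=0}^{L-1}\operatorname{dist}_S(u,E'_\ell)^2. \tag{12}$$
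Since $\|u^\circ\|,\|u^{\rm new}\|\le m\|u\|$, all these vectors have norm at most $m^RB$. We restrict the grids to this range.

### E. Proof of Theorem 2 and Construction of Algorithm 2

Let $\psi_s$ equal $\psi$ outside $[-\tau s,\tau s]$ and interpolate linearly inside. By admissibility, $y\mapsto\psi_s(a_t+sy)$ is $1/\tau$-Lipschitz. Chebyshev interpolation, followed by a slight contraction of the range, gives a polynomial of degree $T$ within $\epsilon$ of this function on $|y|\le2\sqrt{Pm}$. Its values there lie in $[-1,1]$, and in $[0,1]$ if $\psi\ge0$.

Substitute $y=(u/s)^\top z_t$. We call the coefficients of the monomials in $u/s$ the *polynomial features*. They are computable without knowing $u$. Both they and the vector of monomials have dimension and norm at most $m^{O(T)}$.

> **Algorithm 2.** Run the initial instance. Every instance outputs the feature $\psi(a_t)$. An instance of round $r<R$ also builds its cells. It then performs the following steps for every block $I$ at every depth, and every power of two $s\in[\epsilon,2m^RB]$.
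>
> 1. Output the polynomial features on $I$.
> 2. If Lemma 1 returned (a) on $I^-$, compute the list of Lemma 4. Run a child instance on $I$ for every listed projection and every grid point.
>
> The vector $\phi_t$ concatenates all features. Each feature is zero outside its own instance or block.

*Complexity.* An instance has at most $Q^{O(\Delta)}$ blocks, which we index in order of creation. Each block has $\exp(m^{1/2+O(\gamma)})$ children, and there are $R$ rounds. Hence the number of features and all the norms are at most $\exp(m^{1/2+O(\gamma)})$, independently of $N$. Let $D$ be the least multiple of $m^3Q^{(\Delta+1)R}$ that exceeds these quantities. Then all lengths are integers of size at least $m^3$, and the work is $N^{O(1)}$.

*Choice of $c_\theta$.* Given $\theta$, we select instances recursively, starting with the initial one. If $\|u\|\le\epsilon$ or $r=R$, we use the feature $\psi(a_t)$. Otherwise, we take the depth given by Lemma 2 and treat each good block $I$ as follows.

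- If $f_{I^-}\le6\epsilon$, we use its polynomial features.
- If $f_{I^-}>6\epsilon$, put $v=\sum_\ell S_\ell^{1/2}u_\ell/s$. Then $y_t/s=a_t/s+v^\top\zeta_t$, and $\|v\|^2\le2/\delta$ by (iv). We select the child given by a projection satisfying (10) and by the nearest grid point.

The features used are active on disjoint sets of times. Thus $c_\theta^\top\phi_t$ has the required range.

*Decrease of the potential.* For a selected child, let $r_k$ be the component of $u$ orthogonal to $E_k$, and put $\hat V_I=\sum_{k<L}r_k^\top Sr_k$. We claim that
$$\sqrt{V'}\le\sqrt V\Big(\frac12-\delta_1+\frac{\hat V_I}{2V}\Big). \tag{13}$$

Suppose first that $\|\Pi v\|^2<\alpha$. Then $\operatorname{avg}_{I^-}((\Pi v)^\top\zeta_t)^2\le L\alpha=\epsilon\tau^2$. The second alternative in (10) would give $f_{I^-}\le6\epsilon$, so the first one holds. Hence
$$u^\top\Sigma_{I^-}u\le4\sigma_0^2s^2\le16\sigma_0^2\|u\|^2.$$
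It follows that $V'\le L(16\sigma_0^2+\delta)\|u\|^2\le V/16$, which implies (13).

Suppose next that $\|\Pi v\|^2\ge\alpha$, and choose $\ell$ with $\|\Pi_\ell v_\ell\|^2\ge\alpha/L$. The $S$-projection of $u_\ell=r_{\ell-1}-r_\ell$ onto $F_\ell$ has $S$-norm $s\|\Pi_\ell v_\ell\|$. Hence, for some $k\in\{\ell-1,\ell\}$, the projection of $r_k$ has at least half this norm. Here $k<L$, because $r_L=0$.

Both $F_\ell$ and $u-r_k$ lie in $E'_k$. Therefore,
$$V'\le\hat V_I-\frac{\alpha s^2}{4L}\le\hat V_I-2\delta_1V.$$
Now (13) follows from $\sqrt a\le(1+a)/2$.

The predecessor blocks are disjoint and have the same length as their successors. Thus (6) gives $\sum_I|I|\hat V_I\le(1+\delta)N_0V$. Combining this with (12), (13) and $\delta\le\delta_1/10$, we obtain
$$\sum_{\text{selected children}}|I|\sqrt{V^{\rm new}}\le(1-\delta_1/2)\,N_0\sqrt V.$$
Consequently, the selected instances of round $R$ satisfy
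$$\sum N_0\|u\|\le(1-\delta_1/2)^RN\sqrt L\,B\le\epsilon N. \tag{14}$$

*Total error.* There are four contributions.

1. At most $6\delta RN\le\epsilon N$ samples are ever set to zero or left outside the good blocks. They contribute at most $2\epsilon N$.
2. Rounding in (11) contributes at most $\epsilon N$, since $\psi$ is 1-Lipschitz.
3. A block that uses polynomial features has $f_I\le7\epsilon$ by (ii). The error is at most $\epsilon$ outside the slab and at most two inside it. These blocks contribute at most $15\epsilon N$.
4. An instance that uses $\psi(a_t)$ has error at most $\sum_t|u^\top z_t|\le N_0\|u\|$ by (6). Using $\|u\|\le\epsilon$ or (14), these instances contribute at most $2\epsilon N$.

The total is at most $20\epsilon N$. This proves Theorem 2, and hence Theorem 1. $\square$

## VI. Concluding Remarks

We showed that one can compete with the best piecewise linear tree, including its region boundaries, on every bounded sequence and in time subexponential in the dimension. All the nonconvexity is handled by a causal feature map that never sees the desired signal. The regressor itself is a gradient update, and it applies equally to other convex Lipschitz losses.

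The result is a complexity bound, and the algorithm is not practical as it stands. Its output is not itself a tree. We do not know whether the exponent $1/2$ is optimal, or whether the factor $\mathrm{poly}(\ln B)$ can be moved out of the exponent.
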